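\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bmat}{\left[\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Dbb}{\mathbb D}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\range}{\mathrm{Range}}
\newcommand{\Tf}{\mathfrak T}
\newcommand{\Sscr}{\mathscr S}
\newcommand{\Wscr}{\mathscr W}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Fc}{\mathcal F}

\begin{document}
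\title{On the Uniqueness at High Resolution of the Solution to a Spectral Estimation Problem with a Continuous Matrix Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parametric spectral estimation problem of Ferrante, Pavon, and Zorzi is solvable for every bounded and coercive matrix prior. This was proved by Zhu and Baggio, who asked whether the problem is well-posed. We show that, for every continuous and coercive prior, it is well-posed once a computable defect of the data falls below a threshold that depends on the prior alone. Hence multivariate covariance extension has a unique solution at all but finitely many orders if the reflection coefficients of the process tend to zero, and in particular if its spectral density is almost everywhere nonsingular. For a real process augmented by one white-noise channel, this decay is also necessary for eventual uniqueness under all such priors. Under Szeg\H{o}'s condition, eventual uniqueness holds along every sequence of filter banks that approximates all polynomial filters, and the solution is asymptotically a best approximation. These uniqueness statements fail for some bounded and coercive priors that are discontinuous.
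\end{abstract}

\section{Introduction}

The subject of this paper is the estimation of a multivariate spectrum from the state covariance of a bank of filters. The framework is due to Byrnes, Georgiou, and Lindquist \cite{BGL00}, and a prior density was brought into it in \cite{GL03}. For scalar processes the theory is complete: every prior selects exactly one spectrum of a simple parametric form that matches the data. Rational covariance extension \cite{Gthesis,BLGM95,BGL98} is the basic instance.

For vector processes, one route to uniqueness is to minimize a divergence from the prior, such as the Hellinger distance \cite{FPR08} or the Itakura--Saito distance \cite{FMP12}; see \cite{ZZ26} for a recent variational approach. Another route keeps the parametric form of the scalar solution. Ferrante, Pavon, and Zorzi \cite{FPZ10} proposed the family $W^{-1}\Psi W^{-*}$, where $\Psi$ is the prior and $W$ is a minimum-phase combination of the filters. In covariance extension, these are the spectra of vector ARMA models with a prescribed moving-average part, which go back to \cite{Gthesis}. Related interpolation problems are treated in \cite{BLN03,TG10,CL}.

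Zhu and Baggio \cite{ZB} proved that this family contains a solution for every bounded and coercive matrix prior, and they raised the questions of uniqueness, well-posedness, and computation. Positive answers are available for priors of the form $\psi I$ with $\psi$ scalar \cite{FPZ10,Z18,Z20}, and uniqueness also holds under a restrictive trace identity \cite{Z18}. A competing parametrization was shown numerically to lose injectivity in \cite{Z19}, where uniqueness for the present one was left open.

Some condition is needed, since uniqueness can fail (Example~\ref{ex}). Our purpose is to show that no algebraic structure and no bound on the condition number of the prior are required. Continuity suffices, provided that the data resolve the process finely enough. We measure this by a number $r(G,\Sigma)$, the \emph{defect}, which is computed from the filter bank $G$ and the state covariance $\Sigma$. All priors below are bounded and coercive, and all state covariances are positive definite. The results are the following.
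\begin{enumerate}[(i)]
\item For each continuous prior there is $\varepsilon>0$ such that the problem is well-posed for all filter banks and all data with $r(G,\Sigma)<\varepsilon$. The solution is then the endpoint of a regular continuation path (Theorem~\ref{thm_main}).
\item With a continuous prior, covariance extension has a unique solution at all but finitely many orders whenever the reflection coefficients tend to zero. This includes every process with an almost everywhere nonsingular spectral density. The number of exceptional orders is also bounded in terms of the prior and the prediction gain (Corollary~\ref{cor_cov}).
\item Conversely, if the reflection coefficients of a real process do not tend to zero, then after one white-noise channel is appended, a fixed diagonal moving-average prior has several solutions at infinitely many orders (Theorem~\ref{thm_iff}).
\item Under Szeg\H{o}'s condition, and along filter banks that approximate all polynomial filters, every choice of solutions converges to the true spectral density. For a continuous prior the solution is eventually unique, and its mean-square error in the model equation is asymptotically the least possible (Theorem~\ref{thm_conv}). Uniqueness can fail for a discontinuous prior (Proposition~\ref{prop_disc}).
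\end{enumerate}
For moving-average priors we also give an explicit threshold and a geometrically convergent iteration (Theorem~\ref{thm_ma}). The limit in (iv) differs from the one studied for the Hellinger estimator in \cite{RFP10}, where the bank is fixed and the sample grows.

The main tool is a count of solutions by the topological degree. Historically, this is how scalar uniqueness was first proved \cite{BLGM95}, and the homotopy that we use is the one of \cite{ZB}. The missing ingredient in the matrix case is the sign of the Jacobian, which can be negative. We obtain the sign at \emph{every} solution from two facts. First, a Yule--Walker form of the moment equations is stable under weak limits, which locates all solutions when the defect is small. Second, the Jacobian is then a compression of a coercive operator plus a compact one. For the latter step we adapt a classical argument on projection methods \cite{GF74}.

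The paper proceeds as follows. Section~\ref{SecProb} states the problem and defines the defect. Uniqueness is proved in Section~\ref{SecUniq} and convergence in Section~\ref{SecConv}. Section~\ref{SecMA} treats moving-average priors, and Section~\ref{SecNec} examines the necessity of the assumptions. Open questions are collected at the end.

\subsection*{List of symbols}
\begin{itemize}
\item $\Dbb$ and $\Tbb$, the open unit disk and the unit circle. The variable $z$ stands for the unit \emph{delay}, so stable filters are analytic in $\Dbb$.
\item $\int$, the integral over $\Tbb$, against $d\theta/2\pi$ unless another measure is shown.
\item $(\cdot)^*$, the pointwise conjugate transpose, and $(\cdot)^{-*}$, its inverse.
\item $\|\cdot\|$, the spectral norm, and $\|\cdot\|_\infty$, its essential supremum on $\Tbb$. Further, $\|X\|_2^2:=\tr\int XX^*$.
\item $H^2$, the Hardy space of \emph{row} functions with $m$ entries, and $P_+$, the orthogonal projection of $L^2$ onto it. A matrix function belongs to a space of rows if each of its rows does, and projections act row by row.
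\item $\Kc_j\to H^2$, for subspaces $\Kc_j\subset H^2$: every $h\in H^2$ is the limit in norm of some $h_j\in\Kc_j$.
\item $\Tf$, the $m\times m$ lower triangular matrices with real diagonal, and $\Tf_+$, the group of those with positive diagonal.
\item $\Sscr_m$, the bounded and coercive $m\times m$ spectral densities. A function is called \emph{real} if its Fourier coefficients are real.
\end{itemize}

\section{The estimation problem and the defect of its data}\label{SecProb}

Let $y$ be a zero-mean stationary $\Cbb^m$-valued process with spectral measure $\mu$. It drives the system $x(t)=Ax(t-1)+By(t)$, where $A\in\Cbb^{n\times n}$ has its eigenvalues in $\Dbb$, $B$ has rank $m$, and $(A,B)$ is reachable. The transfer function and the state covariance are
\[
G(z)=(I-zA)^{-1}B,\qquad \Sigma=\int G\,d\mu\,G^* .
\]
This $G$ differs from that of \cite{ZB} only by the substitution $z\mapsto z^{-1}$ and a unimodular scalar factor. The matrix $\Sigma$ lies in the range of the linear map $\Gamma\colon\Phi\mapsto\int G\Phi G^*$, defined on continuous Hermitian functions. We always assume that it belongs to the set $\range_+\Gamma$ of positive definite elements of that range.

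Put $\Kc:=\{cG:c\in\Cbb^{1\times n}\}$, and let $\Wscr$ be the set of $m\times m$ functions $W\in\Kc$ such that $W(0)\in\Tf_+$ and $\det W$ has no zero in $\overline\Dbb$. It is open in the real vector space $\{W\in\Kc:W(0)\in\Tf\}$. In \cite{FPZ10,ZB} the unknown is a matrix $\Lambda\in\range\,\Gamma$ with $G^*\Lambda G>0$ on $\Tbb$. The relation $G^*\Lambda G=W^*W$ is a diffeomorphism between these matrices and $\Wscr$ \cite[Theorem~8]{Z18}, so their problem reads as follows.

\begin{prob}\label{prob}
Given $G$, $\Sigma\in\range_+\Gamma$, and $\Psi\in\Sscr_m$, find $W\in\Wscr$ such that
\begin{equation}\label{moment}
\tau_\Psi(W):=\int GW^{-1}\Psi W^{-*}G^*=\Sigma .
\end{equation}
\end{prob}

Throughout, $N$ is the outer factor of the prior: $\Psi=NN^*$, with $N$ and $N^{-1}$ bounded and analytic in $\Dbb$, and $N(0)\in\Tf_+$. For $\Psi=I$, the map $\tau_I\colon\Wscr\to\range_+\Gamma$ is a bijection \cite[Theorem~11.4.2]{FPZ10}. Its inverse is the maximum entropy solution \cite{G02}
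\begin{equation}\label{maxent}
W_\circ=L^{-*}B^*\Sigma^{-1}G,\qquad L\in\Tf_+,\quad L^*L=B^*\Sigma^{-1}B .
\end{equation}
In particular, $\tau_I$ is a diffeomorphism.

For $W\in\Wscr$, the space $\Kc_W:=\Kc W^{-1}$ contains the constants. It is also invariant under the backward shift $f\mapsto(f-f(0))/z$. Indeed, $\Kc$ is invariant, and for $f=kW^{-1}$ we have $f-f(0)=(k-f(0)W)W^{-1}$, where $k-f(0)W\in\Kc$ vanishes at $0$. Write $\Kc_\circ:=\Kc_{W_\circ}$. By the Beurling--Lax theorem,
\[
H^2\ominus\Kc_\circ=H^2\beta
\]
for a rational $m\times m$ inner function $\beta$ with $\beta(0)=0$, which is unique up to a constant unitary factor on the left. The orthogonal projection of $H^2$ onto $\Kc_\circ$ is
\begin{equation}\label{proj}
\Pi f=f-(T_\beta f)\beta,\qquad T_\beta f:=P_+(f\beta^*).
\end{equation}

\begin{defn}
The \emph{defect} of the data is $r(G,\Sigma):=\max_{|z|\le1/2}\|\beta(z)\|$.
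\end{defn}

The defect does not involve the prior. Since the rows of $\Sigma^{-1/2}GW_\circ^{-1}$ are an orthonormal basis of $\Kc_\circ$, the reproducing kernel of that space is
\begin{equation}\label{kernel}
\frac{I-\beta(w)^*\beta(z)}{1-\bar wz}=W_\circ(w)^{-*}G(w)^*\Sigma^{-1}G(z)W_\circ(z)^{-1}.
\end{equation}
Taking $w=z$ gives a formula for $r(G,\Sigma)$ and shows that it is continuous in $\Sigma$. The next lemma explains what a small defect means.

\begin{lemma}\label{lem_defect}
For a sequence of data $(G_j,\Sigma_j)$ with a common $m$, the following are equivalent: (i) $r(G_j,\Sigma_j)\to0$; (ii) $\Pi_jf\to f$ uniformly on $\Tbb$ for every polynomial $f$; (iii) $\Kc_{\circ,j}\to H^2$.
\end{lemma}
\begin{proof}
As $\|\beta_j\|_\infty=1$, (i) holds if and only if each Taylor coefficient of $\beta_j$ tends to zero. The coefficients of the polynomial $T_{\beta_j}(z^kI)$ are the adjoints of the Taylor coefficients of $\beta_j$ up to order $k$. Thus \eqref{proj} gives (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(i). Density of the polynomials gives (ii)$\Rightarrow$(iii).
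\end{proof}

\section{Uniqueness of the solution}\label{SecUniq}

\subsection{A short review of the degree count}

Consider a proper smooth map from an open subset of $\Rbb^d$ to a connected open subset of $\Rbb^d$. The signs of its Jacobian determinant, summed over the preimage of a regular value, give an integer called the degree. This integer does not depend on the regular value and is invariant under proper homotopies \cite[Ch.~III]{OR}. It follows that, if the degree is one, a point with negative Jacobian determinant cannot be the only preimage of its value.

We choose orientations so that $\det\tau_I'>0$, and we put $\Psi_t:=t\Psi+(1-t)I$. The next lemma is essentially the computation of \cite{ZB}. We repeat it because we also need its real version.

\begin{lemma}\label{lem_degree}
For $\Psi\in\Sscr_m$, the map $\tau_\Psi\colon\Wscr\to\range_+\Gamma$ is smooth, proper, and of degree one. If $A$, $B$, and $\Psi$ are real, the same holds for its restriction to real $W$ and real $\Sigma$.
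\end{lemma}
\begin{proof}
The map $W\mapsto W^{-1}$ is smooth with values in the continuous functions on $\Tbb$, so $(W,t)\mapsto\tau_{\Psi_t}(W)$ is smooth. There is $c\geq1$ with $c^{-1}\tau_I(W)\le\tau_{\Psi_t}(W)\le c\,\tau_I(W)$ for all $W$ and all $t\in[0,1]$. Hence, if $\tau_{\Psi_t}(W)$ stays in a compact subset of $\range_+\Gamma$, so does $\tau_I(W)$, and $W$ stays in a compact subset of $\Wscr$. The homotopy is therefore proper, and $\deg\tau_\Psi=\deg\tau_I=1$. In the real case, \eqref{maxent} shows that $\tau_I$ is a diffeomorphism between the real parts, and the same argument applies.
\end{proof}

A tangent vector at $W$ has the form $XW$ with $X\in\Kc_W$ and $X(0)\in\Tf$, and
\begin{equation}\label{jac}
\tau_\Psi'(W)[XW]=-\int GW^{-1}(X\Psi+\Psi X^*)W^{-*}G^* .
\end{equation}

\subsection{Proof of uniqueness}

Four lemmas lead to the theorem. The first rewrites the problem relative to the maximum entropy solution.

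\begin{lemma}\label{lem_yw}
Let $W\in\Wscr$ and $U:=WW_\circ^{-1}\in\Kc_\circ$. Then $W$ solves Problem~\ref{prob} if and only if
\begin{equation}\label{annih}
U^{-1}\Psi U^{-*}=I+Y\beta+(Y\beta)^*\quad\text{for some }Y\in H^2 .
\end{equation}
In this case
\begin{gather}
\int(\Psi U^{-*}-U)\,l^*=0\quad\text{for all }l\in\Kc_\circ,\label{yw}\\
\int UU^*=\int\Psi,\qquad \int U^{-1}\Psi U^{-*}=I.\label{apriori}
\end{gather}
\end{lemma}
\begin{proof}
Put $D:=U^{-1}\Psi U^{-*}-I$. Since $\tau_I(W_\circ)=\Sigma$, equation \eqref{moment} is equivalent to
\begin{equation}\label{kDl}
\int kDl^*=0\quad\text{for all }k,l\in\Kc_\circ .
\end{equation}
If this holds, constant $k$ give $P_+D\perp\Kc_\circ$, so $P_+D=Y\beta$ with $Y\in H^2$. As $D$ is Hermitian and $\beta(0)=0$, we obtain \eqref{annih}. Conversely, $kY\beta\in H^2\beta$ is orthogonal to $l$ for all $k,l\in\Kc_\circ$, so \eqref{annih} implies \eqref{kDl}. The choices $k=U$, $k=l=U$, and $k=l=I$ in \eqref{kDl} give \eqref{yw} and \eqref{apriori}.
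\end{proof}

Equation \eqref{yw} is of Yule--Walker type. It is real-linear in the pair $(U,U^{-1})$, and \eqref{apriori} bounds that pair in $H^2$. This lets us control all solutions at once.

\begin{lemma}\label{lem_all}
Suppose that $r(G_j,\Sigma_j)\to0$ and that $\Psi^{(j)}\in\Sscr_m$ converges uniformly to $\Psi\in\Sscr_m$. Let $W_j=U_jW_{\circ,j}$ be any solution for $(G_j,\Sigma_j,\Psi^{(j)})$. Then $U_j\to N$ and $U_j^{-1}\to N^{-1}$ in $H^2$, and $\Kc_{W_j}\to H^2$.
\end{lemma}
\begin{proof}
By \eqref{apriori}, $U_j$ and $U_j^{-1}$ are bounded in $H^2$. Let $U$ and $V$ be their weak limits along a subsequence. Weak convergence in $H^2$ implies locally uniform convergence in $\Dbb$, so $UV=I$ in $\Dbb$ and hence almost everywhere on $\Tbb$.

For $h\in H^2$, take $l=\Pi_jh$ in \eqref{yw}. By Lemma~\ref{lem_defect}, $l\to h$ in norm, so $\int(\Psi V^*-U)h^*=0$. Thus $\Psi V^*-U$ has only Fourier coefficients of negative index. The same is then true of the integrable function
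\[
(\Psi V^*-U)U^*=\Psi-UU^*.
\]
This function is Hermitian, so it vanishes. Consequently $N^{-1}U$ is unitary on $\Tbb$, and both it and its adjoint $VN$ lie in $H^2$. It is therefore a constant unitary matrix. Its value at $0$ is lower triangular with nonnegative diagonal, so $U=N$.

It follows that $U_j\to N$ and $U_j^{-1}N\to I$ weakly along the whole sequence. By \eqref{apriori}, $\|U_j\|_2\to\|N\|_2$ and $\|U_j^{-1}N\|_2\to\|I\|_2$, so both limits hold in norm.

Finally, $\Kc_{W_j}=\Kc_{\circ,j}U_j^{-1}$. For a polynomial $f$, Lemma~\ref{lem_defect}(ii) shows that $(\Pi_jf)U_j^{-1}\in\Kc_{W_j}$ tends to $fN^{-1}$ in $H^2$. Such limits are dense in $H^2$.
\end{proof}

We turn to the Jacobian, beginning with its limiting form.

\begin{lemma}\label{lem_inj}
Let $\Psi\in\Sscr_m$, $X\in H^2$, and $X(0)\in\Tf$. If $P_+(X\Psi+\Psi X^*)=0$, then $X=0$.
\end{lemma}
\begin{proof}
The Hermitian function $X\Psi+\Psi X^*$ must vanish. Hence $N^{-1}XN\in H^2$ is skew-Hermitian on $\Tbb$, so it is constant. Its value lies in $\Tf$, and the only skew-Hermitian matrix in $\Tf$ is zero.
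\end{proof}

Continuity of the prior will enter only through the following property:
\begin{equation}\label{compact}
Y_j\text{ bounded in }H^1,\quad Y_j\to0\text{ locally uniformly in }\Dbb
\quad\Longrightarrow\quad\int Y_j\Psi\to0 .
\end{equation}
This is clear if $\Psi$ is a trigonometric polynomial, and it extends to continuous $\Psi$ by uniform approximation.

\begin{lemma}\label{lem_jac}
Suppose that $\Kc_{W_j}\to H^2$ and that $\Psi^{(j)}\in\Sscr_m$ converges uniformly to a continuous $\Psi\in\Sscr_m$. Then $\tau'_{\Psi^{(j)}}(W_j)$ is invertible for all large $j$.
\end{lemma}
\begin{proof}
Assume the contrary, and recall that $\Kc_{W_j}$ contains the constants. By \eqref{jac}, along a subsequence there are $X_j\in\Kc_{W_j}$ with $X_j(0)\in\Tf$, $\|X_j\|_2=1$, and
\begin{equation}\label{galerkin}
\int(X_j\Psi^{(j)}+\Psi^{(j)}X_j^*)\,l^*=0\quad\text{for all }l\in\Kc_{W_j}.
\end{equation}
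We may assume that $X_j$ has a weak limit $X$. Letting $l$ tend to an arbitrary element of $H^2$ gives $P_+(X\Psi+\Psi X^*)=0$, so $X=0$ by Lemma~\ref{lem_inj}. Hence $X_j^2$ is bounded in $H^1$ and tends to zero locally uniformly. The choice $l=X_j$ in \eqref{galerkin}, together with \eqref{compact}, now yields
\[
\tr\int X_j\Psi^{(j)}X_j^*=\Bigl|\tr\int X_j^2\,\Psi^{(j)}\Bigr|\to0 .
\]
This contradicts $\|X_j\|_2=1$, because $\Psi$ is coercive.
\end{proof}

\begin{thm}\label{thm_main}
For every continuous $\Psi\in\Sscr_m$ there is $\varepsilon(\Psi)>0$ with the following property. If $G$ is a filter bank of any dimension and $r(G,\Sigma)<\varepsilon(\Psi)$, then Problem~\ref{prob} has exactly one solution. The solution depends smoothly on $\Sigma$ in the open set where this inequality holds. It is the value at $t=1$ of the solution to
\begin{equation}\label{ode}
\frac{d}{dt}W^t=-\tau'_{\Psi_t}(W^t)^{-1}\bigl[\tau_\Psi(W^t)-\tau_I(W^t)\bigr],\qquad W^0=W_\circ ,
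\end{equation}
and the Jacobian in \eqref{ode} is invertible for all $t\in[0,1]$.
\end{thm}
\begin{proof}
We claim that there is $\varepsilon>0$ such that, whenever $r(G,\Sigma)<\varepsilon$, $s,t\in[0,1]$, and $\tau_{\Psi_t}(W)=\Sigma$, the Jacobian $\tau'_{\Psi_s}(W)$ is invertible. Otherwise there are counterexamples $(G_j,\Sigma_j,s_j,t_j,W_j)$ with $r(G_j,\Sigma_j)\to0$ and with $s_j$ and $t_j$ convergent. Lemma~\ref{lem_all}, applied to the priors $\Psi_{t_j}$, gives $\Kc_{W_j}\to H^2$. Lemma~\ref{lem_jac}, applied to the priors $\Psi_{s_j}$, then gives a contradiction.

Now let $r(G,\Sigma)<\varepsilon$, fix $t$, and let $W$ be any solution for the prior $\Psi_t$. The continuous function $s\mapsto\det\tau'_{\Psi_s}(W)$ has no zero in $[0,1]$ and is positive at $s=0$. Thus $\Sigma$ is a regular value of $\tau_{\Psi_t}$, and each of its preimages contributes $+1$ to the degree. By Lemma~\ref{lem_degree} there is exactly one preimage $W^t$. The implicit function theorem makes it smooth in $(t,\Sigma)$, and differentiating $\tau_{\Psi_t}(W^t)=\Sigma$ gives \eqref{ode}.
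\end{proof}

Equation \eqref{ode} is the continuation scheme that was justified for scalar priors in \cite{Z20}.

\begin{rem}
Property \eqref{compact} also holds for bounded analytic functions. So continuity may be weakened, here and in Section~\ref{SecConv}, to the requirement that the entries of $\Psi$ lie in $H^\infty+C(\Tbb)$. For $\Psi\in\Sscr_m$ this means vanishing mean oscillation \cite{Sarason}.
\end{rem}

\subsection{The case of covariance extension}

Covariance extension of order $p$ corresponds to $G_p=[\,I\ \ zI\ \cdots\ z^pI\,]^\top$, and then $\Sigma_p=\int G_p\,d\mu\,G_p^*$ is block Toeplitz. Assume that every $\Sigma_p$ is positive definite. We recall some standard facts \cite{DGK78,DPS08}. The maximum entropy solution $W_{\circ,p}$ is the normalized forward prediction-error filter. With the backward filter $V_p$, starting from $V_0=W_{\circ,0}$, it obeys
\[
W_{\circ,p}=\rho_p^{-1}(W_{\circ,p-1}-\alpha_pzV_{p-1}),\qquad
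V_p=\tilde\rho_p^{-1}(zV_{p-1}-\alpha_p^*W_{\circ,p-1}).
\]
Here $\alpha_p=\int W_{\circ,p-1}\,d\mu\,(zV_{p-1})^*$ is the $p$th \emph{reflection coefficient}, and $\rho_p,\tilde\rho_p\in\Tf_+$ satisfy $\rho_p\rho_p^*=I-\alpha_p\alpha_p^*$ and $\tilde\rho_p\tilde\rho_p^*=I-\alpha_p^*\alpha_p$. One has $\|\alpha_p\|<1$, and every sequence of strict contractions occurs. The covariance $R_p$ of the prediction error of order $p$ satisfies $\det R_p=\det R_{p-1}\det(I-\alpha_p\alpha_p^*)$.

The Christoffel--Darboux formula states that \eqref{kernel} holds with $\beta_p=zV_pW_{\circ,p}^{-1}$. Therefore $\beta_0=zI$ and
\begin{equation}\label{schur}
\begin{split}
\beta_p&=z\tilde\rho_p^{-1}(\beta_{p-1}-\alpha_p^*)(I-\alpha_p\beta_{p-1})^{-1}\rho_p\\
&=z\bigl[a_p+\tilde\rho_p^*\beta_{p-1}(I-\alpha_p\beta_{p-1})^{-1}\rho_p\bigr],
\end{split}
\end{equation}
where $a_p:=-\tilde\rho_p^{-1}\alpha_p^*\rho_p$. A direct computation gives $a_p^*a_p=I-\rho_p^*\rho_p$, so $\|a_p\|=\|\alpha_p\|$.

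\begin{cor}\label{cor_cov}
Let $\Psi\in\Sscr_m$ be continuous, and let $d\mu=\Phi\,\frac{d\theta}{2\pi}+d\mu_s$ be the Lebesgue decomposition of $\mu$.
\begin{enumerate}[(a)]
\item If $\alpha_p\to0$, then covariance extension with the prior $\Psi$ has exactly one solution for all but finitely many orders $p$. This is the case whenever $\det\Phi>0$ almost everywhere.
\item Whether or not $\alpha_p\to0$, the number of orders $p\le P$ with more than one solution is at most
\[
\frac{3}{\varepsilon(\Psi)^2}\Bigl(1+\log\frac{\det R_0}{\det R_P}\Bigr).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Put $r_p:=r(G_p,\Sigma_p)$. The Schwarz lemma gives $r_p\le1/2$, and then \eqref{schur} gives
\begin{equation}\label{rrec}
r_p\le\frac12\Bigl(\|\alpha_p\|+\frac{r_{p-1}}{1-\|\alpha_p\|r_{p-1}}\Bigr)\le\frac12r_{p-1}+\frac34\|\alpha_p\| .
\end{equation}
So $\alpha_p\to0$ implies $r_p\to0$, and Theorem~\ref{thm_main} applies. The matrix version of Rakhmanov's theorem \cite{VA07} states that $\alpha_p\to0$ if $\det\Phi>0$ almost everywhere. This proves (a).

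By \eqref{rrec}, $r_p^2\le\frac12r_{p-1}^2+\frac98\|\alpha_p\|^2$. Summing, and using $\|\alpha_p\|^2\le-\log\det(I-\alpha_p\alpha_p^*)$, we get
\[
\sum_{p=0}^Pr_p^2\le\frac12+\frac94\log\frac{\det R_0}{\det R_P}.
\]
Each order with several solutions contributes at least $\varepsilon(\Psi)^2$ to this sum.
\end{proof}

The logarithm in (b) is at most $m$ times the logarithm of the condition number of $\Sigma_P$. Thus, for a fixed continuous prior and a long covariance sequence of bounded condition number, uniqueness is obtained by discarding a bounded number of the last lags.

\section{Convergence of the solution}\label{SecConv}

We call a sequence of filter banks $G_j$ \emph{exhaustive} if every row polynomial is the uniform limit on $\Tbb$ of some $k_j\in\Kc_j$. The banks $G_p$ are exhaustive. So are the banks that apply to each channel the filters $(1-az)^{-1}$, with $a$ in a finite set $\mathcal A_j\subset\Dbb$, provided that $\sum_{a\in\mathcal A_j}(1-|a|)\to\infty$. In that case $\Kc_j=H^2\ominus b_jH^2$ for Blaschke products $b_j$ that tend to zero locally uniformly, and the proof of Lemma~\ref{lem_defect} applies.

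In this section we assume Szeg\H{o}'s condition $\int\log\det\Phi>-\infty$. The singular part $\mu_s$ is arbitrary, so spectral lines are allowed. Write $\Phi=FF^*$ with $F\in H^2$ outer and $F(0)\in\Tf_+$, and put $\|k\|_\mu^2:=\tr\int k\,d\mu\,k^*$. For $h\in H^2$, let $\hat h$ be zero on a Lebesgue-null set carrying $\mu_s$, and equal to $hF^{-1}$ elsewhere. Then
\begin{equation}\label{hat}
\int k\,d\mu\,\hat h^*=\int kFh^*,\qquad\|\hat h\|_\mu=\|h\|_2 .
\end{equation}
By the Wiener--Masani theory \cite{WM57}, $\hat I$ is the filter that produces the normalized innovation $e$ of $y$. In particular $\hat I$, and hence every $\hat h$, lies in the closure of the polynomials in $L^2(\mu)$. The quantity
\[
\|W-\hat N\|_\mu^2=\E\,\|W(z)y(t)-N(z)e(t)\|^2
\]
is the mean-square error in the model equation $Wy=Ne$.

\begin{thm}\label{thm_conv}
Assume Szeg\H{o}'s condition. Let $G_j$ be exhaustive, $\Sigma_j=\int G_j\,d\mu\,G_j^*$, and $\Psi\in\Sscr_m$. Let $W_j$ be any solution for $(G_j,\Sigma_j,\Psi)$, and put $\Phi_j:=W_j^{-1}\Psi W_j^{-*}$.
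\begin{enumerate}[(a)]
\item $r(G_j,\Sigma_j)\to0$.
\item $\|W_j-\hat N\|_\mu\to0$, and $\int[\tr(\Phi_j^{-1}\Phi)-\log\det(\Phi_j^{-1}\Phi)-m]\to0$.
\item If $\Psi$ is continuous, then $W_j$ is the only solution for all large $j$, and
\[
\|W_j-\hat N\|_\mu\le(1+o(1))\min_{W\in\Kc_j}\|W-\hat N\|_\mu .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $Q_j$ be the orthogonal projection of $L^2(\mu)$ onto $\Kc_j$. Exhaustiveness gives $Q_j\hat h\to\hat h$, and hence $(Q_j\hat h)F\to h$ in $H^2$, for every $h\in H^2$.

(a) For $k\in\Kc_j$, the equation $\tau_I(W_{\circ,j})=\Sigma_j$ and \eqref{hat} give
\[
\int k\,d\mu\,W_{\circ,j}^*=k(0)W_{\circ,j}(0)^{-1},\qquad\int k\,d\mu\,\hat I^*=k(0)F(0).
\]
Thus $Q_j\hat I=L_j^*W_{\circ,j}$ with $L_j:=W_{\circ,j}(0)F(0)\in\Tf_+$. Taking Gram matrices shows that $L_j^*L_j\to I$, so $L_j\to I$ and $W_{\circ,j}F\to I$ in $H^2$. For $h\in H^2$ and $k_j:=Q_j\hat h$, the function
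\[
k_jW_{\circ,j}^{-1}=(k_jF)(W_{\circ,j}F)^{-1}\in\Kc_{\circ,j}
\]
therefore tends to $h$ locally uniformly. Its $H^2$ norm is $\|k_j\|_\mu$, which tends to $\|h\|_2$, so it converges to $h$ in norm. Lemma~\ref{lem_defect} gives (a).

(b) By \eqref{moment}, $\|W_j\|_\mu=\|N\|_2$. In particular $W_jF=U_j(W_{\circ,j}F)$ is bounded in $H^2$. By Lemma~\ref{lem_all} it tends to $N$ locally uniformly, and hence weakly. Using \eqref{hat},
\[
\|W_j-\hat N\|_\mu^2=2\|N\|_2^2-2\,\mathrm{Re}\tr\int W_jFN^*\to0 .
\]
So the outer function $S_j:=N^{-1}W_jF$ tends to $I$ in $H^2$. The integral in (b) equals $\|S_j\|_2^2-2\log\det S_j(0)-m$, which tends to zero.

(c) Uniqueness follows from (a) and Theorem~\ref{thm_main}. Put $\sigma_j:=\|W_j-\hat N\|_\mu$. We may discard the indices with $\sigma_j=0$ and define
\[
E_j:=(W_j-\hat N)/\sigma_j,\qquad D_j:=(W_jF-N)/\sigma_j .
\]
Then $D_j\in H^2$, $\|D_j\|_2\le1$, and $D_j(0)\in\Tf$. For $k\in\Kc_j$, equation \eqref{moment} gives $\int k\,d\mu\,W_j^*=\int kW_j^{-1}\Psi$ and $\|kW_j^{-1}N\|_2=\|k\|_\mu$. Combining the first identity with \eqref{hat}, we obtain
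\begin{equation}\label{error}
\int k\,d\mu\,E_j^*=-\int kW_j^{-1}D_jN^* .
\end{equation}

We first show that $D_j\to0$ weakly. Let $D$ be a weak limit along a subsequence, and take $k=k_j=Q_j\hat h$ in \eqref{error}. As in (a), $k_jW_j^{-1}N=(k_jF)(W_jF)^{-1}N$ tends to $h$ locally uniformly, and its norm tends to $\|h\|_2$. So it converges in $H^2$, and \eqref{error} becomes in the limit $\int hD^*=-\int hN^{-1}DN^*$. As $h$ is arbitrary, $D+ND^*N^{-*}$ has only Fourier coefficients of negative index. Multiplying by $N^*$ on the right gives $P_+(X\Psi+\Psi X^*)=0$ for $X=DN^{-1}$. By Lemma~\ref{lem_inj}, $D=0$.

Now take $k=Q_jE_j$ in \eqref{error}. This gives
\[
\|Q_jE_j\|_\mu^2=-\tr\int Y_j\Psi,\qquad Y_j:=(Q_jE_j)W_j^{-1}\,D_jN^{-1}.
\]
The factor $(Q_jE_j)W_j^{-1}$ is bounded in $H^2$. Hence $Y_j$ is bounded in $H^1$ and tends to zero locally uniformly, and \eqref{compact} yields $\|Q_jE_j\|_\mu\to0$. The assertion follows from
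\[
\|\hat N-Q_j\hat N\|_\mu^2=\sigma_j^2\bigl(1-\|Q_jE_j\|_\mu^2\bigr).\qedhere
\]
\end{proof}

\section{Moving-average priors}\label{SecMA}

A \emph{moving-average prior} of order at most $q\geq1$ is a Hermitian Laurent polynomial of degree at most $q$ that is positive definite on $\Tbb$. For such priors, Problem~\ref{prob} reduces to a quadratic equation whose size is independent of the filter bank. Equations of this kind, expressing a spectral numerator as a difference of two squares, are familiar in interpolation with a degree constraint; cf.\ \cite{Gthesis,TG10,CL}.

Let $M$ range over the $m\times m$ polynomials of degree at most $q$ with $M(0)\in\Tf$. For any bounded analytic $\beta$ with $\beta(0)=0$, define
\[
\Fc_\beta(M):=MM^*-(T_\beta M)(T_\beta M)^* ,
\]
with $T_\beta$ as in \eqref{proj}. The polynomial $T_\beta M$ has degree less than $q$ and involves the Taylor coefficients of $\beta$ only up to order $q$. So $\Fc_\beta$ is a quadratic map into the Hermitian Laurent polynomials of degree at most $q$, and the two spaces have the same real dimension. We orient them by the isomorphism $D\mapsto D+D^*$. Let $\Omega_\beta$ be the open set where $M(0)\in\Tf_+$, $\det M$ has no zero in $\overline\Dbb$, and $\Fc_\beta(M)>0$ on $\Tbb$.

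\begin{lemma}\label{lem_quad}
Let $\beta$ be the inner function of $(G,\Sigma)$, and let $\Psi$ be a moving-average prior of order at most $q$. Then
\begin{equation}\label{MtoW}
M\mapsto W=\bigl(M-(T_\beta M)\beta\bigr)W_\circ
\end{equation}
is a bijection from $\{M\in\Omega_\beta:\Fc_\beta(M)=\Psi\}$ onto the solutions of Problem~\ref{prob}. As a map from $\Omega_\beta$ to the cone of these priors, $\Fc_\beta$ is proper and has degree one. If $\beta$ is real, the same holds for its restriction to real polynomials.
\end{lemma}
\begin{proof}
Let $W$ be a solution. With $U$ and $Y$ as in Lemma~\ref{lem_yw}, put $M:=U(I+Y\beta)$. Since $U\perp H^2\beta$, the function $U\beta^*$ has only Fourier coefficients of negative index. Hence $T_\beta M=UY$, and \eqref{annih} gives $M=P_+(\Psi U^{-*})$, a polynomial of degree at most $q$. Moreover,
\begin{equation}\label{ident}
\Fc_\beta(M)=U\bigl(I+Y\beta+(Y\beta)^*\bigr)U^* ,
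\end{equation}
which equals $\Psi$. The function $I+Y\beta=U^{-1}M$ has positive definite Hermitian part on $\Tbb$, and hence on $\overline\Dbb$. As $M(0)=U(0)$, we conclude that $M\in\Omega_\beta$, and \eqref{MtoW} sends $M$ to $W$.

Conversely, let $M\in\Omega_\beta$ with $\Fc_\beta(M)=\Psi$. Then $S:=M^{-1}T_\beta M$ is a strict contraction on $\Tbb$, and hence on $\overline\Dbb$. So $U:=\Pi M=M(I-S\beta)\in\Kc_\circ$ is invertible on $\overline\Dbb$, with $U(0)=M(0)$. For $Y:=U^{-1}T_\beta M$ we again have $M=U(I+Y\beta)$ and \eqref{ident}. Thus \eqref{annih} holds and $UW_\circ$ is a solution. Since \eqref{annih} determines $Y$ from $U$, the map \eqref{MtoW} is injective.

If $\Psi$ stays in a compact set of priors, then $M=P_+(\Psi U^{-*})$ is bounded by \eqref{apriori}. Also $M^{-1}$ is uniformly bounded on $\overline\Dbb$, because $MM^*\geq\Psi$ on $\Tbb$. So all limit points of these $M$ lie in $\Omega_\beta$, which proves properness. The only preimage of $\Psi=I$ is $M=I$. There $T_\beta I=0$, and the differential is $D\mapsto D+D^*$. Hence the degree is one. Both arguments apply to the real restriction.
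\end{proof}

By \eqref{schur}, in covariance extension of order $p\geq q$ the map $\Fc_{\beta_p}$ depends only on $\alpha_{p-q+1},\dots,\alpha_p$. The number of solutions is therefore decided by the prior and the last $q$ reflection coefficients.

\begin{thm}\label{thm_ma}
Let $\Psi$ be a moving-average prior of order at most $q$, with $\lambda I\le\Psi\le\kappa\lambda I$. Let $\gamma$ be the $L^2$ operator norm of $T_\beta$ on the row polynomials of degree at most $q$. If $3q\kappa\gamma^2<1$, then Problem~\ref{prob} has exactly one solution. The corresponding $M$ is the limit, at a geometric rate, of the outer factors defined by
\[
M_{k+1}M_{k+1}^*=\Psi+(T_\beta M_k)(T_\beta M_k)^*,\qquad M_{k+1}(0)\in\Tf_+,\quad M_0=0 .
\]
In covariance extension of order $p\geq q$, the hypothesis holds if
\begin{equation}\label{explicit}
12\,q\,\kappa\,\bigl(\|\alpha_{p-q+1}\|+\dots+\|\alpha_p\|\bigr)^2<1 .
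\end{equation}
\end{thm}
\begin{proof}
By scaling we may take $\lambda=1$. Denote the iteration map by $\mathcal J$. By the Fej\'er--Riesz theorem it produces polynomials of degree at most $q$, and its fixed points are exactly the $M\in\Omega_\beta$ with $\Fc_\beta(M)=\Psi$. For a constant unit row $v$, the Cauchy--Schwarz inequality gives $\|vT_\beta M\|_\infty\le\sqrt q\,\|T_\beta(vM)\|_2$. Hence
\[
\|T_\beta M\|_\infty\le\sqrt q\,\gamma\|M\|_\infty,\qquad
\|\mathcal JM\|_\infty^2\le\kappa+\tfrac13\|M\|_\infty^2 .
\]
So the ball $\|M\|_\infty^2\le3\kappa/2$ is invariant and contains all fixed points.

For $M$ and $M'$ in this ball, put $\Theta:=(\mathcal JM)(\mathcal JM)^*\geq I$, and define $\Theta'\geq I$ likewise. Let $S:=(\mathcal JM')^{-1}\mathcal JM$. Since $S(0)\in\Tf_+$, we have $\tr(S(0)+S(0)^{-1})\geq2m$, and therefore
\[
\|S-I\|_2^2+\|S^{-1}-I\|_2^2\le\|S\|_2^2+\|S^{-1}\|_2^2-2m
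=\|(\Theta')^{-1/2}(\Theta-\Theta')\Theta^{-1/2}\|_2^2\le\|\Theta-\Theta'\|_2^2 .
\]
It follows that
\[
\|\mathcal JM-\mathcal JM'\|_2\le\|\mathcal JM'\|_\infty\bigl(\|T_\beta M\|_\infty+\|T_\beta M'\|_\infty\bigr)\gamma\|M-M'\|_2
\le3\sqrt q\,\kappa\gamma^2\|M-M'\|_2 .
\]
Thus $\mathcal J$ is a contraction of the ball, and Lemma~\ref{lem_quad} gives the first two assertions.

For the last one, let $s$ be the sum in \eqref{explicit}, so that $s<1/3$. For $0\le k\le q$, let $w_k$ be the sum of the norms of the Taylor coefficients of $\beta_{p-q+k}$ up to order $k$. Then $w_0=0$, and \eqref{schur} gives $w_k\le a+w_{k-1}/(1-aw_{k-1})$ with $a=\|\alpha_{p-q+k}\|$. When $w_{k-1}\le2/3$, the right side is at most $w_{k-1}+2a$. By induction $w_q\le2s$, and clearly $\gamma\le w_q$.
\end{proof}

The next example shows that, for $q=1$, the dependence on $\kappa$ in \eqref{explicit} is of the correct order.

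\begin{exmp}\label{ex}
Let $m=2$, $q=1$, and $0<34\delta^2<1$ with $\delta>0$. Put
\[
u=\bmat1\\1\emat,\quad v=\bmat1\\-1\emat,\quad c=\delta\bmat3\\5\emat,\quad X=\bmat1&0\\2&1\emat .
\]
Choose $\rho\in\Tf_+$ with $\rho^*\rho=I-cc^*$, and take the constant reflection coefficients $\alpha_p=(I-\rho\rho^*)^{1/2}$. Then $\|\alpha_p\|^2=34\delta^2$ and $a_p^*a_p=cc^*$. For every $p\geq1$, the map $\Fc=\Fc_{\beta_p}$ is thus $\Fc(M)=MM^*-M'(0)cc^*M'(0)^*$. Let
\[
M=I+\frac{z}{4\delta}uv^*,\qquad D=X-\frac{z}{4\delta}uu^* .
\]
Then $\det M=1$, $Mu=u$, and $M'(0)c=-u/2$. So $\Fc(M)=M(I-uu^*/4)M^*>0$, and $M\in\Omega_{\beta_p}$. From $Xv=u$ and $u^*v=0$ we get $DM^*+MD^*=X+X^*=2uu^*$. Since $D'(0)c=-2u$, the differential of $\Fc$ at $M$ annihilates $D$. As $\Fc$ is quadratic, $\Fc(M+tD)=\Fc(M-tD)$. For small $t\neq0$, this single prior has two solutions at every order $p\geq1$.

Multiplying both polynomials on the left by $C\in\Tf_+$ preserves this property. Choose $C$ so that $C^*C$ has eigenvalue $4\delta^2$ along $u$ and $1$ along $v$. Up to constant unitary factors, $CM=\left[\begin{smallmatrix}2\delta&z\\0&1\end{smallmatrix}\right]$, whose squared singular values lie in $[4\delta^2/3,\,3]$. Since $I/2\le I-uu^*/4\le I$, the new prior has $\kappa\le5/\delta^2$ for small $t$. So uniqueness holds if $\kappa\|\alpha_p\|^2<1/12$, and it can fail with $\kappa\|\alpha_p\|^2\le170$ and $\|\alpha_p\|$ arbitrarily small.
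\end{exmp}

\section{Necessity of the assumptions}\label{SecNec}

\subsection{The assumption on the process}

A scalar process has a unique solution at every order \cite{GL03}, so Corollary~\ref{cor_cov}(a) has no literal converse. For real processes, one additional channel of white noise makes its hypothesis necessary.

\begin{thm}\label{thm_iff}
Let $y$ be a real $m$-dimensional process whose matrices $\Sigma_p$ are all positive definite. Let $w$ be a real scalar white noise of unit variance, uncorrelated with $y$, and put $\tilde y:=[\,y^\top\ w\,]^\top$. The following are equivalent.
\begin{enumerate}[(i)]
\item The reflection coefficients of $y$ tend to zero.
\item For each continuous $\Psi\in\Sscr_{m+1}$, covariance extension for $\tilde y$ has exactly one solution at all but finitely many orders.
\item The same holds for each real diagonal moving-average prior.
\end{enumerate}
\end{thm}
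\begin{proof}
The process $\tilde y$ has reflection coefficients $\diag(\alpha_p,0)$ and real inner functions $\tilde\beta_p=\diag(\beta_p,z^{p+1})$. So (i)$\Rightarrow$(ii) follows from Corollary~\ref{cor_cov}, and (ii)$\Rightarrow$(iii) is trivial. We assume that (i) fails and construct a prior that violates (iii). All polynomials in this proof are real.

\emph{Step 1: a limiting map.} Recall that $\|\beta_p'(0)\|=\|\alpha_p\|$. Along a subsequence, $\beta_p$ therefore tends locally uniformly to a real function $\beta$ with $\|\beta\|_\infty\le1$, $\beta(0)=0$, and $\beta'(0)\neq0$. Choose a coordinate vector $u\in\Rbb^m$ such that
\[
\beta u=z\sum_{j\geq0}b_jz^j,\qquad b_0\neq0 .
\]
Put $\tilde\beta:=\diag(\beta,0)$ and $\eta:=1/3$. Let $g$ be a scalar polynomial of degree at most $q$ with $g(0)=1$ and no zero in $\overline\Dbb$; both $g$ and $q\geq1$ will be chosen in Step 3. Define
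\[
M:=\diag(I+\eta zuu^*,\,g).
\]
Then $T_{\tilde\beta}M=\diag(\eta ub_0^*,0)$. So $\Psi:=\Fc_{\tilde\beta}(M)$ is diagonal, with entries among $1$, $|1+\eta z|^2-\eta^2\|b_0\|^2$, and $|g|^2$. These are positive on $\Tbb$, and hence $M\in\Omega_{\tilde\beta}$.

\emph{Step 2: the Jacobian at $M$.} The differential of $\Fc_{\tilde\beta}$ at $M$ acts separately on the upper left block, the lower right entry, and the off-diagonal blocks. On the upper left block it is $D\mapsto D+D^*+\eta(\Xi+\Xi^*)$, where $\Xi=\bar zDuu^*-(T_\beta D)b_0u^*$. Because $D(0)\in\Tf$,
\[
\|D+D^*\|_2\geq\sqrt2\,\|D\|_2,\qquad\text{whereas}\qquad\eta\|\Xi+\Xi^*\|_2\le\tfrac43\|D\|_2 .
\]
So this part has positive determinant. On the lower right entry the differential is $d\mapsto d\bar g+g\bar d$. It is invertible by Lemma~\ref{lem_inj}, and the deformation $g(sz)$, $0\le s\le1$, shows that its determinant is positive.

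An off-diagonal perturbation consists of a row $x$ at the lower left and a column $\tilde x$ at the upper right, with $\tilde x(0)=0$. The lower left block of its image is
\[
x(I+\eta\bar zuu^*)-\eta(T_\beta x)b_0u^*+g\tilde x^* .
\]
Identify the perturbation with the row Laurent polynomial $x+\tilde x^*$, in agreement with our orientation. In a coordinate $i$ other than that of $u$, the image is $x_i+g\tilde x_i^*$. This map is triangular in the monomial basis and has determinant $g(0)^q=1$. The sign of the whole Jacobian determinant is therefore that of the remaining diagonal block, which belongs to the coordinate of $u$. On the span of $z^{-q},\dots,z^q$, that block acts by
\[
z^{-k}\mapsto z^{-k}g\quad(1\le k\le q),\qquad z^k\mapsto z^{-1}f_k\quad(0\le k\le q),
\]
where
\[
f_k:=z^{k+1}+\eta z^k-\eta\sum_{j=0}^{k-1}(b_j^*b_0)\,z^{k-j}.
\]
Each $f_k$ is monic of degree $k+1$. Hence there is a unique linear functional $\ell$ on the real polynomials with $\ell(1)=1$ and $\ell(f_k)=0$ for all $k\geq0$. It depends on neither $g$ nor $q$.

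The span of $z^{-1},\dots,z^q$ is invariant under the block, and the map induced on the quotient is triangular with unit diagonal. Within this span, $z^{-1}g$ equals $\ell(g)z^{-1}$ plus a combination of the $z^{-1}f_k$. So the determinant of the block is $\ell(g)$.

\emph{Step 3: the choice of $g$.} From $f_0=z+\eta$ and $f_1=z(z+\eta)-\eta\|b_0\|^2z$ we get
\[
\ell\bigl((z+\eta)^2\bigr)=-\eta^2\|b_0\|^2<0 .
\]
Thus $\ell$ is negative on $(z+\eta)^2+\eta^2\|b_0\|^2/2$, which is strictly positive on $[-1,1]$. By a theorem of Bernstein and Hausdorff (see \cite{PR00}), such a polynomial is a combination of the products $(1+z)^i(1-z)^j$ with nonnegative coefficients. So $\ell$ is negative on one of these products, and $i+j\geq1$ for it. Take $q=i+j$ and $g=(1+sz)^i(1-sz)^j$, with $s<1$ so close to $1$ that $\ell(g)<0$. The Jacobian determinant of $\Fc_{\tilde\beta}$ at $M$ is then negative.

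\emph{Step 4: finite orders.} Along the subsequence, the coefficients of the quadratic maps $\Fc_{\tilde\beta_p}$ converge to those of $\Fc_{\tilde\beta}$. By the implicit function theorem, for large $p$ in the subsequence there is $M_p\in\Omega_{\tilde\beta_p}$ near $M$ with $\Fc_{\tilde\beta_p}(M_p)=\Psi$ and with negative Jacobian determinant. The real degree is one by Lemma~\ref{lem_quad}, so $\Psi$ has a second preimage. The same lemma turns the two preimages into two solutions of Problem~\ref{prob}.
\end{proof}

\subsection{The assumption on the prior}

Existence \cite{ZB} and convergence (Theorem~\ref{thm_conv}(b)) hold for all priors in $\Sscr_m$. Eventual uniqueness does not, even when the prior is the true spectral density.

\begin{prop}\label{prop_disc}
There are a diagonal $\Psi\in\Sscr_2$ and an exhaustive sequence $G_j$ such that, for $\Sigma_j=\int G_j\Psi G_j^*$, Problem~\ref{prob} has more than one solution for every $j$, although $r(G_j,\Sigma_j)\to0$.
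\end{prop}
\begin{proof}
We use a real prior and real banks whose spaces $\Kc$ contain the constants. Then $W=I$ is a solution. By Lemma~\ref{lem_degree}, it suffices to make the real Jacobian determinant at $I$ negative. On the space of real $X\in\Kc$ with $X(0)\in\Tf$, consider the bilinear form
\[
\mathfrak b_\Psi(X,Y):=\tr\int X\Psi(Y+Y^*).
\]
Write $Y=C_YG$ and $I=C_IG$. By \eqref{jac}, pairing $\tau_\Psi'(I)[X]$ with $C_I^*C_Y+C_Y^*C_I$ gives $-2\mathfrak b_\Psi(X,Y)$. Since $\mathfrak b_I$ is positive definite, $\det\tau'_\Psi(I)$ has the sign of $\det\mathfrak b_\Psi$.

We first study a model form. With $\sigma=9/10$, let $\Psi^\sharp=\diag(\psi_1,\psi_2)$, where
\[
\psi_1=\sum_{k=-\infty}^\infty\sigma^{|k|}\cos(k\pi/3)z^k,\qquad\psi_2=|1-\sigma z|^{-4}.
\]
The function $\psi_1$ is positive, being an average of two Poisson kernels. Let $\mathcal X$ be the space of real $2\times2$ polynomials whose first column is constant and whose second column has degree at most one. Put
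\[
\mathfrak b^\sharp(\xi,\zeta):=\tr\int\xi\,\Psi^\sharp(z\zeta+\zeta^*),\qquad\xi,\zeta\in\mathcal X .
\]
This form splits into diagonal and off-diagonal parts. On the diagonal entries its quadratic form is $\frac12\sum_i\int\psi_i|z\xi_{ii}+\bar\xi_{ii}|^2$, which is positive definite. On the off-diagonal entries, in the basis $\xi_{12}=z$, $\xi_{12}=1$, $\xi_{21}=1$, its matrix is
\[
\bmat c_0&c_1&c_2\\c_1&c_0&c_1\\-\sigma^2/2&\sigma/2&1\emat,\qquad c_k:=\int z^k\psi_2 .
\]
The first two rows annihilate $[\,\sigma^2\ \ {-2\sigma}\ \ 1\,]^\top$, by the Yule--Walker equations for $\psi_2$. So the determinant is $(c_0^2-c_1^2)(1-\sigma^2-\sigma^4/2)$, and $\det\mathfrak b^\sharp<0$.

Next we place copies of $\Psi^\sharp$ at smaller and smaller scales near $z=1$. For $0<s_k<1$, put
\[
\phi_k:=\frac{z-s_k}{1-s_kz},\qquad\nu_k:=\frac{\sqrt{1-s_k^2}}{1-s_kz}.
\]
The probability measures $|\nu_k|^2\frac{d\theta}{2\pi}$ have no atoms and concentrate at $1$ as $s_k\to1$. So we can choose $s_k\to1$ and disjoint sets $J_k\subset\Tbb$, each symmetric under conjugation, such that $\int_{J_k}|\nu_k|^2\to1$. Define $\Psi:=\Psi^\sharp\circ\phi_k$ on $J_k$, and $\Psi:=I$ elsewhere.

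Let $\Delta_p$ be the determinant of $\mathfrak b_\Psi$ for the bank $G_p$. If $\Psi$ is replaced by $\Psi_t$, then $\Delta_p$ becomes a polynomial in $t$ that is nonzero at $t=0$. We make this replacement, in $\Psi^\sharp$ as well, with $t$ close to $1$ and outside a countable set. Then $\det\mathfrak b^\sharp$ is still negative, and $\Delta_p\neq0$ for all $p$.

If $\Delta_p<0$, we keep the bank $G_p$. If $\Delta_p>0$, we enlarge its space by the rows of the functions $\nu_k\,(\xi\circ\phi_k)$, $\xi\in\mathcal X$. The enlarged space is invariant under the backward shift, so a real basis of it forms a filter bank, for which $A$ has the eigenvalues $0$ and $s_k$. The new tangent directions are
\[
X_\xi:=\nu_k\,(\xi\circ\phi_k)-\nu_k(0)\,\xi(\phi_k(0)).
\]
As $k\to\infty$, the subtracted constants tend to zero and $X_\xi\to0$ weakly. Hence the values of $\mathfrak b_\Psi$ that couple old and new directions tend to zero. Further, $\nu_k^2=\bar z\phi_k|\nu_k|^2$ on $\Tbb$, and $\phi_k$ carries the measure $|\nu_k|^2\frac{d\theta}{2\pi}$ to $\frac{d\theta}{2\pi}$. Therefore $\mathfrak b_\Psi(X_\xi,X_\zeta)\to\mathfrak b^\sharp(\xi,\zeta)$. The determinant for the enlarged bank thus tends to $\Delta_p\det\mathfrak b^\sharp<0$, and it is negative for large $k$.

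For each $p$ we have found a bank with several solutions whose space contains the polynomials of degree at most $p$. These banks are exhaustive, and their defects tend to zero by Theorem~\ref{thm_conv}(a).
\end{proof}

\section{Concluding remarks}

With any continuous and coercive matrix prior, the problem of \cite{FPZ10,ZB} is well-posed for data of small defect. In covariance extension this covers all sufficiently high orders whenever the reflection coefficients tend to zero. For real processes augmented by a white-noise channel, that condition is exact.

Several questions remain. The threshold $\varepsilon(\Psi)$ comes from a compactness argument, and we have an explicit criterion only for moving-average priors. An estimate in terms of the condition number and the modulus of continuity of $\Psi$ would be useful. We have not characterized eventual uniqueness for complex processes, or for $m\geq2$ without the additional channel. Finally, the solution can be computed from \eqref{ode} or by the iteration of Theorem~\ref{thm_ma} under the respective hypotheses, but our results do not address the convergence of the matricial fixed-point iteration proposed in \cite{FPZ10}.

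\end{document}
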